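# Designing Logs for Robust Counterfactual Prediction: Near-Minimax Rates under ε-Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust multi-agent counterfactual prediction (RMAC) allows each logged action to have regret up to $\epsilon$. The resulting bounds can have width of order $\sqrt\epsilon$ however much data is collected. We ask how much better an analyst can do by choosing the games that generate the log.

We assume i.i.d. types in $[0,1]^d$, utilities linear in type, bounded stakes, and a fixed bound on the number of players per game. Rates are for fixed $d$ and hold up to powers of $\log(1/\epsilon)$. With $m$ adaptively chosen dominant-strategy games, the minimax error for the population mean of a Lipschitz evaluation of types is $\epsilon+m^{-1/2}+\sqrt\epsilon\,m^{-1/(2d)}$. For all such evaluations at once, and $d\ge2$, it is $\epsilon+m^{-1/d}+(\epsilon\,m^{-1/d})^{1/3}$. A single distribution over price lists attains both rates. If arbitrary Bayesian games are allowed, $d\ge3$, and $m$ is at least logarithmic in $1/\epsilon$, the first rate becomes $\epsilon+\sqrt\epsilon\,(m+1/\epsilon)^{-1/(2d)}$.

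The main step is a geometric theorem. It shows that nearly rational agents can conceal almost all of a fine random perturbation of their type distribution, whatever menu they face.

## 1 Introduction

A market designer who wants to evaluate new rules usually starts from a log of behavior under old ones. She infers preferences from the log and then computes what those preferences imply. The first step depends on the logged agents having optimized, and real agents do so only approximately.

Peysakhovich, Kroer and Lerer [2019] proposed RMAC to measure this dependence. Each logged action may have regret up to $\epsilon$, and the analyst reports the best and worst counterfactual consistent with that allowance. Their experiments contain two findings. First, the bounds are wide: in auctions they dwarf the standard errors, and a heuristic calculation puts their width at order $\sqrt\epsilon$. Second, the width depends on which mechanism produced the log, even among truthful mechanisms.

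These findings raise a design question. Is the square root an unavoidable cost of imperfect rationality, or a consequence of logging the wrong game? If it can be avoided, how much data does that take?

We answer these questions, up to logarithmic factors, for i.i.d. types in $[0,1]^d$ and bounded utilities that are linear in type. Any one game with publicly fixed rules can leave an error of order $\sqrt\epsilon$ even with unlimited data (Theorem 1). Varying the rules across $m$ rounds gives the following minimax errors.

| Target | Games allowed | Minimax error |
|---|---|---|
| One Lipschitz evaluation of types | dominant-strategy | $\epsilon+m^{-1/2}+\sqrt\epsilon\,m^{-1/(2d)}$ |
| All Lipschitz evaluations at once, $d\ge2$ | dominant-strategy | $\epsilon+m^{-1/d}+(\epsilon\,m^{-1/d})^{1/3}$ |
| One Lipschitz evaluation, $d\ge3$, $m\ge2\lceil\log_2(1/\epsilon)\rceil$ | all Bayesian games | $\epsilon+\sqrt\epsilon\,(m+1/\epsilon)^{-1/(2d)}$ |

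In a designed log, therefore, more data reduces the error caused by imperfect rationality, from $\sqrt\epsilon$ down to $\epsilon$. The last term in each row is the rate of exchange. For sufficiently smooth evaluations that term disappears (Theorem 2). It also disappears for efficient welfare and VCG revenue when types have a bounded density (Theorem 6).

The upper bounds come from an explicit design. The harder task is to show that no adaptive sequence of games does better. Games may have arbitrarily many actions, and their best-response regions may be long and thin in any direction. We cover the type space with regions adapted to the game and move probability mass between them in steps that cost little regret. We then show that every game has only a few regions where this fails (Theorem 5).

### 1.1 Related Work

RMAC belongs to a literature that weakens structural assumptions and reports sets of predictions [Haile and Tamer 2003; Nekipelov, Syrgkanis and Tardos 2015; Syrgkanis, Tamer and Ziani 2017; Christensen and Connault 2023]. Barbara et al. [2026] give minimax rates for estimating the set of payoffs consistent with exact or approximate equilibrium play in a bimatrix game. These papers take the observed game as given, whereas we optimize over it.

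The closest work on choosing a mechanism for the sake of inference is by Chawla, Hartline and Nekipelov [2014] and Chawla, Hartline, Nekipelov and Shah [2017]. It treats one-dimensional values and exact best responses, so its error is statistical. We are not aware of earlier minimax bounds over designs that account for both sample size and adversarial optimization error.

That small losses permit square-root-sized deviations is an old observation [Akerlof and Yellen 1985; Harrison 1989; Chetty 2012], and Theorem 1 is an elementary form of it. Our design combines familiar ingredients: randomized prices [Becker, DeGroot and Marschak 1964], offers that vary across subjects [Bishop and Heberlein 1979], and multilevel estimation [Giles 2008]. Paying agents to predict one another is the idea behind Prelec [2004] and Miller, Resnick and Zeckhauser [2005].

Our lower bounds play the role that information contraction plays under privacy or communication constraints [Duchi, Jordan and Wainwright 2018; Acharya, Canonne and Tyagi 2020]. Here the constraint comes from incentives, and the agents select the channel. The proof uses Macbeath regions [Macbeath 1952; Bárány and Larman 1988]. Our count of small regions is a version, weaker by logarithms, of the volume-sensitive bound of Arya, Arya, da Fonseca and Mount [2019]. We prove the form we need with the log-Laplace method of Klartag [2006]. Turning discrepancy bounds into short transports, scale by scale, goes back to Ajtai, Komlós and Tusnády [1984] and Laczkovich [1992].

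## 2 Bayesian Games

Fix $d$ and $N$. Types are drawn independently from an unknown distribution $\mathcal F$ on $\Theta=[0,1]^d$.

**Definition 1.** A *game* has at most $N$ players, each with a finite action set. A profile $\omega$ of signals is drawn from a known distribution on a finite set, independently of types. Player $i$ sees $(\theta_i,\omega_i)$ and receives
$$u_i=\theta_i\cdot x_i(a,\omega)-p_i(a,\omega),\qquad x_i\in[0,1]^d,\quad |p_i|\le 2d .$$
The game is *dominant-strategy* if for every $i$, $\theta_i$ and $\omega_i$ some action is optimal against all $(a_{-i},\omega_{-i})$. A *menu* is a one-player game without signals.

Signals let the analyst tell players privately which rules apply to them. After rescaling, the definition covers discretized auctions and school choice. It also covers social choice with quadratic loss, because $-(x-\theta)^2$ differs from $2\theta x-x^2$ by a term that no action affects.

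**Definition 2.** The *regret* of an action is the expected utility it forgoes relative to a best response, given the player's type and signal and the others' strategies. A profile of mixed strategies is an *$\epsilon$-BNE* if, almost surely, each action played has regret at most $\epsilon$.

As in RMAC, the allowance applies to each action and not merely on average. Exact equilibria exist because actions and signals are finite and types are independent [Milgrom and Weber 1985].

Throughout, $\|\cdot\|$ on $\mathbb R^d$ is the sup norm, $|B|$ is the volume of $B$, and $L=\log(1/\epsilon)$. We take $\epsilon>0$ to be below a constant. Unless stated otherwise, constants depend only on $d$ and $N$, including those hidden in $\lesssim$ and $\asymp$. The symbols $\tilde O$ and $\tilde\Theta$ also hide constant powers of $L$. They hide no dependence on $m$.

## 3 The Log as an Experiment

**Question 1.** If the analyst chooses the games that are logged, how accurately can she evaluate a counterfactual?

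An *experiment* has $m$ rounds. In each round the analyst announces a game, chosen as a possibly random function of the log so far. She then records the signals and actions.

**Assumption 1 (Fresh players).** Each round has new players with types drawn independently from $\mathcal F$.

**Assumption 2 (Approximate equilibrium).** Play in each round is an $\epsilon$-BNE of the announced game. The selection of that equilibrium may depend in any measurable way on $\mathcal F$, the game and the past log. The analyst knows $\epsilon$.

The usual practice is to repeat one game. This cannot remove the square root, even for the mean type.

**Theorem 1.** *Take any game without signals and any exact BNE under the uniform distribution on $\Theta$. The same distribution of actions arises in an $\epsilon$-BNE under a distribution $\mathcal F'$ that has density at most $2$ and whose mean first coordinate is larger by at least $\frac14\sqrt{\epsilon/N}$.*

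All proofs are in the Appendix.

## 4 Minimax Robust Counterfactual Inference

### 4.1 One Evaluation

For $1\le s\le2$, let $\mathcal H^s$ be the set of $1$-Lipschitz functions $\phi:\mathbb R^d\to\mathbb R$ such that
$$|\phi(\theta+h)+\phi(\theta-h)-2\phi(\theta)|\le2\|h\|^s\quad\text{for all }\theta,h.$$
The class $\mathcal H^1$ contains every $1$-Lipschitz function. We think of $\phi(\theta)$ as the analyst's evaluation of a counterfactual policy for type $\theta$. Define
$$R_s(m,\epsilon)=\sup_{\phi\in\mathcal H^s}\ \inf_{\text{experiment},\,\hat T}\ \sup_{\mathcal F,\,\text{selection}}\ \mathbb E\Big|\hat T-\int\phi\,d\mathcal F\Big| .$$

**Theorem 2.** *For experiments that use dominant-strategy games, and for all $d\ge1$, $s\in[1,2]$ and $m\ge1$,*
$$R_s(m,\epsilon)=\tilde\Theta\Big(\epsilon+m^{-1/2}+\big(\epsilon\,m^{-1/d}\big)^{s/2}\Big).$$
*The upper bound is attained by drawing menus independently from one distribution that depends only on $d$.*

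There is a threshold at $s=2d/(d+2)$. At or above it, the third term never exceeds the sum of the first two. Below it, the third term dominates over a polynomial range of $m$. For example, with $s=1$ and $d\ge3$, an error $\delta\in[\epsilon,\sqrt\epsilon]$ takes $\delta^{-2}+(\epsilon/\delta^2)^d$ rounds, up to logarithmic factors in the error.

### 4.2 All Counterfactuals from One Log

Logs are often collected before the question is known. The appropriate loss is then the Wasserstein distance $W_1(\hat{\mathcal F},\mathcal F)=\sup_{\phi\in\mathcal H^1}\int\phi\,d(\hat{\mathcal F}-\mathcal F)$.

**Theorem 3.** *For experiments that use dominant-strategy games, and for $d\ge2$, the minimax value of $\mathbb E\,W_1(\hat{\mathcal F},\mathcal F)$ is $\tilde\Theta(r)$, where*
$$r=\epsilon+m^{-1/d}+\big(\epsilon\,m^{-1/d}\big)^{1/3}.$$
*For $d=1$ the same holds with $r=\epsilon+m^{-1/2}$. The design of Theorem 2 attains these rates.*

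This gives robust bounds for every counterfactual game $\mathcal G'$, including games with many equilibria. Let $V(\theta,a)$ be $1$-Lipschitz in each player's type. Let $I_\alpha(\mathcal F)$ be the smallest closed interval that contains $\mathbb EV$ for every profile of $\mathcal G'$ in which each player's *average* regret under $\mathcal F$ is at most $\alpha$.

**Corollary 1.** *For some $\rho=\tilde O(r)$, the same log yields intervals such that, with probability at least $3/4$, simultaneously for all such $(\mathcal G',V)$:*

1. *the interval contains $\mathbb EV$ for every $\epsilon$-BNE of $\mathcal G'$ under $\mathcal F$;*
2. *the interval lies within distance $2N\rho$ of $I_{\epsilon+2d\rho}(\mathcal F)$.*

*Up to logarithmic factors, no dominant-strategy experiment gives this guarantee with a smaller $\rho$.*

The width of $I_\alpha(\mathcal F)$ reflects ambiguity about play in $\mathcal G'$. It remains even when $\mathcal F$ is known.

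### 4.3 Arbitrary Bayesian Games

Without dominant strategies, a player's best response can depend on $\mathcal F$. The analyst can exploit this by offering bets on other players' actions, and so avoid ordinary sampling error. The next theorem measures how much this helps.

**Theorem 4.** *Let $d\ge3$, $N\ge2$ and $m\ge2\lceil\log_2(1/\epsilon)\rceil$. For experiments that may use any game in Definition 1,*
$$R_1(m,\epsilon)=\tilde\Theta\Big(\epsilon+\sqrt\epsilon\,\big(m+1/\epsilon\big)^{-1/(2d)}\Big).$$

The players' knowledge of $\mathcal F$ removes the term $m^{-1/2}$. Beyond that, it is worth about $1/\epsilon$ additional rounds.

### 4.4 Why No Design Does Better

The mixed terms in all three lower bounds come from one statement.

**Theorem 5 (Concealment).** *Let $d\ge2$ and $\gamma>0$. Let $\xi:\Theta\to[-\frac12,\frac12]$ be measurable, with $\int\xi=0$ and*
$$\Big|\int_\Delta\xi\Big|\le\sqrt{\gamma|\Delta|}\quad\text{for every simplex }\Delta\subseteq\Theta. \tag{1}$$
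*For every menu there is a pair of random types $(\theta,\theta')$ such that:*

1. *almost surely, every action optimal for $\theta'$ has regret at most $\epsilon$ for $\theta$;*
2. *$\theta$ has density $1+\xi$, and $\theta'$ has a density $1+\zeta\le2$;*
3. *$\|\zeta\|_2^2=\tilde O(\gamma^2\epsilon^{-d})$, and if $d\ge3$ then also $\|\zeta\|_1=\tilde O(\gamma^2\epsilon^{-d})$.*

*The constants do not depend on the menu.*

A random pattern at scale $\delta$ satisfies (1) with $\gamma$ about $\delta^d$. By imitating $\theta'$, the agents then reveal only about $(\delta^2/\epsilon)^d$ nats per round. Since (1) does not mention the menu, adaptivity cannot get around this bound.

## 5 Computing the Estimates

A *price list* has a step $\ell$, a length $J$ and an offset $z\in\mathbb R^d$. For each good $c\le d$, the agent chooses $a_c\in\{0,\dots,J+1\}$ and obtains utility
$$\frac1{J+1}\sum_{c=1}^d\ \sum_{b=0}^{a_c-1}\big(\theta_c-z_c-b\ell\big).$$
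That is, she accepts the lowest $a_c$ of $J+1$ prices for good $c$, and one of the prices is drawn at random. We call the response a *hit* if $1\le a_c\le J$ for all $c$. A hit names the cell of side $\ell$ with center $y$, where $y_c=z_c+(a_c-\frac12)\ell$.

A long list covers a large window of types, but it dilutes incentives: each price is blurred by about $J\epsilon$. A short list is accurate but is rarely hit. The design samples all combinations.

Let $\ell_k=2^{-k}$ and $\pi_k=6/(\pi^2(k+1)^3)$. With $e$ uniform on $\{\pm1\}^d$, put
$$g_0=\phi,\qquad g_k(y)=\phi(y)-\mathbb E\,\phi(y+\ell_ke/2)\quad(k\ge1).$$

> **Algorithm 1: Multiscale Price Lists**
>
> *Logging.* In each round:
>
> 1. Draw a pair $(k,J)$ with $k\ge0$ and $J\in\{1,2,4,\dots,2^k\}$, giving each pair probability $\pi_k$.
> 2. Draw $z$ uniformly from $[-J\ell_k,1]^d$.
> 3. Post the list $(\ell_k,J,z)$ and record the response.
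>
> *Estimation.* Given $\phi\in\mathcal H^s$ and a resolution $\delta$ with $3\epsilon\le\delta^s\le1$:
>
> 1. Let $K$ be the largest $k$ with $\ell_k\ge\delta$.
> 2. For $k\le K$, let $J_k$ be the largest power of two not exceeding $\min\{1/\ell_k,\ \delta^s\ell_k^{1-s}/\epsilon\}$. Let $q_k=\big(J_k\ell_k/(1+J_k\ell_k)\big)^d$.
> 3. Give a round the score $g_k(y)/(\pi_kq_k)$ if it used $(k,J_k)$ with $k\le K$ and was a hit. Give it the score $0$ otherwise.
> 4. Return the average score $\hat T(\phi)$.

All prices lie in $[-1,2]$, so these lists are menus in the sense of Definition 1. The logging stage does not use $\epsilon$, $m$, $s$ or $\phi$.

## 6 Welfare and Revenue

Many standard counterfactuals are not smooth but are built from convex functions. Take any compact set $\mathcal X\subseteq([0,1]^d)^n$ of allocations to $n$ agents. Efficient welfare is $W(\theta)=\max_{x\in\mathcal X}\sum_i\theta_i\cdot x_i$. Truthful VCG revenue is $\sum_iW(0,\theta_{-i})-(n-1)W(\theta)$.

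**Theorem 6.** *Suppose $\mathcal F$ has a bounded density. For every $\mathcal X$, the log of Algorithm 1 yields estimates of expected efficient welfare and expected truthful VCG revenue with mean absolute error $\tilde O(\epsilon+m^{-1/2})$. The hidden factors may also depend on $n$ and on the density bound.*

This covers second-price revenue and the welfare of the best assignment of students to schools. The mean of the first coordinate is a special case of $\mathbb EW$. By Theorem 1, no single game without signals has the same guarantee.

## 7 Conclusion

When every agent is within $\epsilon$ of optimal, the square-root error in inferring preferences can be removed by design. We have determined, up to logarithms, how much data this requires.

The bound on each agent's regret is essential. If only average regret is bounded by $\epsilon$, no experiment beats order $\sqrt\epsilon$ (see the remark after the proof of Theorem 1). Our upper bounds also use money, subsidies and lotteries, while the lower bounds hold for any narrower class of games as well. We leave open the exact logarithmic factors, the dependence on $d$, and the case $d=2$ of Theorem 4.

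## References

- J. Acharya, C. Canonne, H. Tyagi. 2020. Inference under information constraints I. *IEEE Trans. Inf. Theory*.
- M. Ajtai, J. Komlós, G. Tusnády. 1984. On optimal matchings. *Combinatorica*.
- G. Akerlof, J. Yellen. 1985. Can small deviations from rationality make significant differences to economic equilibria? *Amer. Econ. Rev.*
- R. Arya, S. Arya, G. da Fonseca, D. Mount. 2019. Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.
- I. Bárány, D. Larman. 1988. Convex bodies, economic cap coverings, random polytopes. *Mathematika*.
- A. Barbara, R. Poiani, M. Bernasconi, A. Celli. 2026. Optimal rates for feasible payoff set estimation in games. arXiv:2602.04397.
- G. Becker, M. DeGroot, J. Marschak. 1964. Measuring utility by a single-response sequential method. *Behavioral Science*.
- R. Bishop, T. Heberlein. 1979. Measuring values of extramarket goods. *Amer. J. Agric. Econ.*
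- S. Chawla, J. Hartline, D. Nekipelov. 2014. Mechanism design for data science. arXiv:1404.5971.
- S. Chawla, J. Hartline, D. Nekipelov, A. Shah. 2017. Mechanism redesign. arXiv:1708.04699.
- R. Chetty. 2012. Bounds on elasticities with optimization frictions. *Econometrica*.
- T. Christensen, B. Connault. 2023. Counterfactual sensitivity and robustness. *Econometrica*.
- J. Duchi, M. Jordan, M. Wainwright. 2018. Minimax optimal procedures for locally private estimation. *JASA*.
- M. Giles. 2008. Multilevel Monte Carlo path simulation. *Operations Research*.
- P. Haile, E. Tamer. 2003. Inference with an incomplete model of English auctions. *J. Polit. Econ.*
- G. Harrison. 1989. Theory and misbehavior of first-price auctions. *Amer. Econ. Rev.*
- B. Klartag. 2006. On convex perturbations with a bounded isotropic constant. *GAFA*.
- M. Laczkovich. 1992. Uniformly spread discrete sets in $\mathbb R^d$. *J. London Math. Soc.*
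- L. Lovász, S. Vempala. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*.
- A. Macbeath. 1952. A theorem on non-homogeneous lattices. *Ann. of Math.*
- P. Milgrom, R. Weber. 1985. Distributional strategies for games with incomplete information. *Math. Oper. Res.*
- N. Miller, P. Resnick, R. Zeckhauser. 2005. Eliciting informative feedback: the peer-prediction method. *Management Science*.
- D. Nekipelov, V. Syrgkanis, É. Tardos. 2015. Econometrics for learning agents. *EC*.
- A. Peysakhovich, C. Kroer, A. Lerer. 2019. Robust multi-agent counterfactual prediction. *NeurIPS*; arXiv:1904.02235.
- D. Prelec. 2004. A Bayesian truth serum for subjective data. *Science*.
- V. Syrgkanis, E. Tamer, J. Ziani. 2017. Inference on auctions with weak assumptions on information. arXiv:1710.03830.
- A. Tsybakov. 2009. *Introduction to Nonparametric Estimation*. Springer.

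## 8 Appendix

### 8.1 The Geometry of a Menu

Fix a menu with items $(x_a,p_a)$. On $\mathbb R^d$ define
$$U(\theta)=\max_a(\theta\cdot x_a-p_a)+\operatorname{dist}_{\ell_1}(\theta,\Theta).$$
This function is convex, equals the best attainable utility on $\Theta$, and has all its subgradients in $X=[-1,2]^d$. Put
$$D(\theta,h)=U(\theta+h)+U(\theta-h)-2U(\theta),\qquad M_t(\theta)=\{h:D(\theta,h)\le t\}.$$
The function $D(\theta,\cdot)$ is convex and even, and $0\le D(\theta,h)\le3d\|h\|$. Hence $M_t(\theta)$ is symmetric and convex, and contains every $h$ with $\|h\|\le t/(3d)$. If $\theta\in\Theta$ and $h\in M_t(\theta)$, the distance term forces $\theta\pm h$ to lie within $t$ of $\Theta$. Let $T=6d$.

**Lemma 1.**

(a) *$M_t(\theta)\subseteq M_{\lambda t}(\theta)\subseteq\lambda M_t(\theta)$ for $\lambda\ge1$.*

(b) *If $\theta'\in\theta+\frac12M_t(\theta)$, then $M_t(\theta)\subseteq3M_t(\theta')$ and $M_t(\theta')\subseteq3M_t(\theta)$.*

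(c) *Let $\theta,\theta'\in\Theta$ with $\theta'-\theta\in M_t(\theta)$. An action with regret $\alpha$ at $\theta$ has regret at most $2\alpha+t$ at $\theta'$.*

(d) *For $\theta\in\Theta$, $t\le T$ and $0<\kappa\le1$, we have $|\Theta\cap(\theta+\kappa M_t(\theta))|\gtrsim\kappa^d|M_t(\theta)|$.*

*Proof.* Part (a) follows from convexity and $D(\theta,0)=0$.

For (b), let $u(h)$ be $U(\theta+h)$ minus a supporting affine function at $\theta$. Then $u\ge0$, $u(0)=0$ and $D(\theta,h)=u(h)+u(-h)$. Write $g=\theta'-\theta$, so that $u(2g)\le t$ and $u(\pm g)\le t/2$. If $2h\in M_t(\theta)$, then
$$D(\theta',h)\le u(g+h)+u(g-h)\le u(2g)+\tfrac12D(\theta,2h)\le\tfrac32t .$$
If instead $h\in M_t(\theta')$, then $u(g+h)+u(g-h)\le t+2u(g)\le2t$. Since $\pm h/2$ is the midpoint of $g\pm h$ and $-g$, we get $D(\theta,h/2)\le t+u(-g)\le\frac32t$. Apply (a) in both cases.

For (c), the function $v(\theta)=U(\theta)-\theta\cdot x_a+p_a$ is nonnegative on $\mathbb R^d$ and equals the regret of $a$ on $\Theta$. Thus
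$$v(\theta+h)\le v(\theta+h)+v(\theta-h)=2v(\theta)+D(\theta,h).$$

For (d), let $\kappa'=\kappa/(1+3d)$. The set $\theta+\kappa'M_t(\theta)$ lies in $[-\kappa't,1+\kappa't]^d$. Shrink this cube onto $\Theta$ about its center. The ratio is at least $1/(1+2T)$. Each point moves by a vector of norm at most $\kappa't$, and such a vector lies in $3d\kappa'M_t(\theta)$. So the image of the set lies in $\Theta\cap(\theta+\kappa M_t(\theta))$. ∎

The next lemma says that bounded stakes cannot make these regions small everywhere.

**Lemma 2.** *For $\epsilon/6\le t\le T$,*
$$\int_\Theta|M_t(\theta)|^{-2}\,d\theta\lesssim(L/t)^d .$$

*Proof.* Let $\Theta^+=[-T,1+T]^d$ and $U^*(x)=\max_{\theta\in\Theta^+}(\theta\cdot x-U(\theta))$. For $0<\tau\le\frac12$ define
$$\Lambda(\theta)=\tau\log\int_X\exp\Big(\frac{\theta\cdot x-U^*(x)}\tau\Big)dx .$$
For $\theta\in\Theta^+$, the function $x\mapsto\theta\cdot x-U^*(x)$ is concave and $O(1)$-Lipschitz. Its maximum over $X$ is $U(\theta)$, attained at a subgradient. Bound the integral above by this maximum, and below by restricting to a cube of side $\tau$ at the maximizer. This gives $|\Lambda-U|\lesssim\tau\log(1/\tau)$ on $\Theta^+$. Take $\tau=ct/L$ with $c$ small, so that $\tau\le t/8$ and $|\Lambda-U|\le t/8$ on $\Theta^+$.

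Let $x,x'$ be independent draws from the log-concave density on $X$ proportional to the integrand. Then $\nabla\Lambda=\mathbb Ex\in X$ and $\nabla^2\Lambda=\operatorname{Cov}(x)/\tau\succ0$. So $\nabla\Lambda$ is injective, and a change of variables gives
$$\int_\Theta\det\nabla^2\Lambda\le|X|=3^d. \tag{2}$$

Next,
$$\Lambda(\theta+h)+\Lambda(\theta-h)-2\Lambda(\theta)=\tau\log\mathbb Ee^{Z},\qquad Z=h\cdot(x-x')/\tau .$$
The variable $Z$ is centered and log-concave, with variance $2h^\top\nabla^2\Lambda(\theta)h/\tau$. Such a variable satisfies $\Pr(|Z|>\lambda\sqrt{\operatorname{Var}Z})\le e^{1-\lambda}$ [Lovász and Vempala 2007]. Hence, for an absolute constant $c_0$, we have $\mathbb Ee^Z\le e$ on the ellipsoid $h^\top\nabla^2\Lambda(\theta)h\le c_0\tau$.

Fix $\theta\in\Theta$. If $h$ is in this ellipsoid and $\theta\pm h\in\Theta^+$, then $D(\theta,h)\le\tau+4t/8<t$. Every boundary point $h$ of $M_t(\theta)$ has $D(\theta,h)=t$ and $\theta\pm h\in\Theta^+$. The ellipsoid therefore misses that boundary, and so lies inside $M_t(\theta)$. It follows that $|M_t(\theta)|^{-2}\lesssim\tau^{-d}\det\nabla^2\Lambda(\theta)$. Now apply (2). ∎

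### 8.2 Proof of Theorem 5

**Step 1: a cover at each scale.** Choose $K\lesssim L$ so that the numbers $t_k=T2^{k-K}$, $0\le k\le K$, satisfy $\epsilon/6<t_0\le\epsilon/3$. Let $\kappa=1/(400d)$.

At each level $k<K$, take a maximal family of centers $\theta_i\in\Theta$ such that the sets $\theta_i+\kappa M_i$ are disjoint, where $M_i=M_{t_k}(\theta_i)$. The family is finite by a volume count. An Auerbach basis gives a parallelepiped $P_i$ with $M_i\subseteq P_i\subseteq dM_i$. Define a *piece* and its enlargement by
$$B_i=\Theta\cap(\theta_i+10\kappa P_i)\subseteq\theta_i+\tfrac1{40}M_i,\qquad E_i=\Theta\cap(\theta_i+\tfrac12M_i).$$
At level $K$, use any one center and the single piece $B_i=E_i=\Theta$. This agrees with the formula for $E_i$, because $M_T\supseteq[-2,2]^d$.

We record five properties.

(i) *The pieces of each level cover $\Theta$.* Let $k<K$ and $\theta\in\Theta$. By maximality, $\theta+\kappa M_{t_k}(\theta)$ meets some $\theta_i+\kappa M_i$. Two applications of Lemma 1(b) give $M_{t_k}(\theta)\subseteq9M_i$. So $\theta\in\theta_i+10\kappa M_i$.

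(ii) *$|B_i|\asymp|M_{t_k}(\theta)|$ for every $\theta\in E_i$.* This follows from Lemma 1(b) and (d).

(iii) *Each point lies in $O(1)$ enlargements of a given level. Each piece meets $O(1)$ pieces of the same or an adjacent level, and these have comparable volume.* In each case, Lemma 1(a) and (b) show that the relevant $M_i$ lie between two constant multiples of one body $M$. Their centers lie in a translate of a constant multiple of $M$. The sets $\theta_i+\kappa M_i$ are disjoint within a level, so comparing volumes bounds their number.

(iv) *If $B_i$ at level $k$ meets $B_j$ at level $k+1$, then $B_i\subseteq E_j$.* This is trivial if $k+1=K$. Otherwise take $z\in B_i\cap B_j$. Then $M_i\subseteq3M_{t_k}(z)\subseteq9M_j$, and so
$$B_i\subseteq z+\tfrac1{20}M_i\subseteq\theta_j+\tfrac{19}{40}M_j.$$

(v) *At level $k$, $\sum_i1/|B_i|\lesssim(L/t_k)^d$.* By (ii), $1/|B_i|\asymp\int_{B_i}|M_{t_k}(\theta)|^{-2}d\theta$. Sum over $i$, using (iii) and Lemma 2.

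**Step 2: decomposing the perturbation.** Within each level put
$$\psi_i=\frac{\mathbf 1_{B_i}}{\sum_{i'}\mathbf 1_{B_{i'}}},\qquad f_i=\frac{\psi_i}{\int\psi_i},\qquad \xi_k=\sum_{i\text{ at level }k}\Big(\int\psi_i\xi\Big)f_i .$$
Then $f_i\lesssim\mathbf 1_{B_i}/|B_i|$, $|\xi_k|\le\frac12$ and $\xi_K=0$.

A *pair at level $k$* consists of two intersecting pieces, $i$ at level $k$ and $j$ at level $k+1$. Let $\mu_{ij}=\int\psi_i\psi_j\xi$. The $\psi$'s of each level sum to one, so $\xi_k-\xi_{k+1}$ is the sum of $\mu_{ij}(f_i-f_j)$ over the pairs at level $k$. Therefore
$$\xi_0=\sum_{\text{all pairs}}\mu_{ij}(f_i-f_j). \tag{3}$$

Each piece has at most $4d$ facets. By (iii), $O(1)$ hyperplanes cut $B_i$ into cells on which $\psi_i\psi_j$ is constant, up to null sets. Each cell splits into $O(1)$ simplices. Hence (1) gives
$$|\mu_{ij}|\lesssim\sqrt{\gamma|B_i|}. \tag{4}$$

Let $v_k=AK^24^k\gamma$, where $A$ is a large constant. Call a pair at level $k$ *large* if $|B_i|\ge v_k$, and *small* otherwise. Define $\zeta$ to be the part of (3) that comes from small pairs.

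**Step 3: cancelling the large pairs.** Fix a large pair at level $k$. Draw $Z\sim f_i$ and $Z'\sim f_j$ independently, exchanging the two laws if $\mu_{ij}<0$. Let $n=6\cdot2^k$ and $Z_b=Z+\frac bn(Z'-Z)$. Define a measure on $\Theta\times\Theta$ by
$$\Pi_{ij}=|\mu_{ij}|\sum_{b=0}^{n-1}\operatorname{Law}(Z_b,Z_{b+1}).$$
Its first marginal minus its second marginal is $\mu_{ij}(f_i-f_j)$.

By (iv), every $Z_b$ lies in the convex set $E_j$. Thus
$$Z'-Z\in M_j\subseteq3M_{t_{k+1}}(Z_{b+1})\subseteq nM_{t_0}(Z_{b+1}),$$
which gives
$$Z_b-Z_{b+1}\in M_{t_0}(Z_{b+1}). \tag{5}$$

Condition on whichever of $Z,Z'$ has the smaller weight in $Z_b$. This shows that $Z_b$ has density at most $2^d\max(\sup f_i,\sup f_j)\lesssim1/|B_i|$. By (4), both marginals of $\Pi_{ij}$ have density at most a constant times
$$2^k\sqrt{\gamma/|B_i|}\;\mathbf 1_{E_j}\le\frac{\mathbf 1_{E_j}}{K\sqrt A}.$$

Let $\Pi$ be the sum of the $\Pi_{ij}$ over all large pairs, with marginal densities $f_{\rm out}$ and $f_{\rm in}$. By (iii), each point lies in $E_j$ for $O(K)$ pairs. For a large enough $A$, we therefore have $f_{\rm out},f_{\rm in}\le\frac12$. By (3), $f_{\rm out}-f_{\rm in}=\xi_0-\zeta$.

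**Step 4: the coupling.** Draw $\theta$ with density $1+\xi$. Choose a level-$0$ piece $i$ with probability $\psi_i(\theta)$, and draw $\theta''\sim f_i$. The density of $\theta''$ is $1+\xi_0\ge\frac12$.

With probability $f_{\rm out}(\theta'')/(1+\xi_0(\theta''))$, draw $\theta'$ from the conditional law of $\Pi$ given that its first coordinate is $\theta''$. Otherwise set $\theta'=\theta''$. The density of $\theta'$ is
$$1+\xi_0-f_{\rm out}+f_{\rm in}=1+\zeta\le2.$$
Although mass travels along long paths, each agent takes at most one step of a path.

By (5) and Lemma 1(c), an action optimal for $\theta'$ has regret at most $t_0$ at $\theta''$. Moreover $\theta-\theta''\in\frac1{20}M_i\subseteq M_{t_0}(\theta'')$. So its regret at $\theta$ is at most $3t_0\le\epsilon$.

**Step 5: the remainder.** By (iii) and (v), the number $n_k$ of small pairs at level $k$ satisfies
$$n_k\lesssim v_k(L/t_k)^d\lesssim L^{d+2}\,\gamma\,\epsilon^{-d}\,2^{(2-d)k}.$$
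By (4), each of them contributes to $\zeta$ a function with squared $L^2$ norm $O(\gamma)$ and with $L^1$ norm $O(\sqrt{\gamma v_k})=O(L2^k\gamma)$. Within a level, these functions have bounded overlap. Hence
$$\|\zeta\|_2^2\lesssim K\sum_{k<K}n_k\gamma\lesssim L^{d+3}\gamma^2\epsilon^{-d}\sum_{k<K}2^{(2-d)k},\qquad
\|\zeta\|_1\lesssim L^{d+3}\gamma^2\epsilon^{-d}\sum_{k<K}2^{(3-d)k}.$$
The first sum is at most $K$ when $d\ge2$. The second is at most $K$ when $d\ge3$. ∎

### 8.3 Proofs of the Lower Bounds in Theorems 2–4

We show that each error bound is reached with probability at least $1/3$ in some instance. We use two standard facts [Tsybakov 2009].

- *Two points.* If two laws have KL divergence below a small absolute constant, every test errs with probability at least $1/3$ under one of them.
- *Fano.* If $M$ laws each have divergence at most $I$ from a common law, every test among them errs with average probability at least $1-(I+\log2)/\log M$.

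**A hard family.** Fix a nonzero smooth function $\beta$, compactly supported in $(0,1)^d$, with $\int\beta=0$ and $|\beta|\le\frac12$. Let $1/\delta$ be a large integer. Split $\Theta$ into cubes $Q$ of side $\delta$, and let $\beta_Q$ be the copy of $\beta$ on $Q$, with the same height. For signs $\sigma=(\sigma_Q)$, let $\xi_\sigma=\sum_Q\sigma_Q\beta_Q$, and let $\mathcal F_\sigma$ have density $1+\xi_\sigma$. Let $\mathcal F_0$ be uniform.

Put $\phi_\sigma=c\delta^s\xi_\sigma$. Its gradient is $O(c)$ and its second differences are $O(c\min\{\delta^s,\delta^{s-2}\|h\|^2\})$. So $\phi_\sigma\in\mathcal H^s$ for a small constant $c$. Integrating it, with $s=1$ for the second inequality, gives
$$\int\phi_\sigma\,d(\mathcal F_\sigma-\mathcal F_0)\gtrsim\delta^s,\qquad W_1(\mathcal F_\sigma,\mathcal F_{\sigma'})\gtrsim\delta^{d+1}\,\#\{Q:\sigma_Q\ne\sigma'_Q\}. \tag{6}$$

**Lemma 3.** *There is a set $S$ of sign vectors with $\log\#S\gtrsim\delta^{-d}$ such that the $\mathcal F_\sigma$, $\sigma\in S$, are at mutual $W_1$ distance $\gtrsim\delta$, and each $\xi_\sigma$ satisfies (1) with $\gamma=C\delta^d\log(1/\delta)$.*

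*Proof.* For any simplex $\Delta$ we have $\sum_Q(\int_\Delta\beta_Q)^2\le\delta^d|\Delta|$. For uniformly random signs, Hoeffding's inequality gives
$$\Pr\Big(\Big|\int_\Delta\xi_\sigma\Big|>\sqrt{\lambda\delta^d|\Delta|}\Big)\le2e^{-\lambda/2}.$$
There are $\delta^{-O(1)}$ simplices with vertices on the grid of spacing $\delta^d$. With $\lambda=O(\log(1/\delta))$, at least half of all sign vectors satisfy the bound for all of these simplices.

Rounding the vertices of an arbitrary simplex to this grid changes it by a set of volume $O(\delta^d)$. This gives (1) when $|\Delta|\ge\delta^d$. For smaller simplices, $|\int_\Delta\xi_\sigma|\le|\Delta|\le\sqrt{\delta^d|\Delta|}$.

A Hamming ball of radius $\delta^{-d}/4$ contains at most a fraction $\exp(-\delta^{-d}/8)$ of all sign vectors. Choose $S$ greedily among the vectors that satisfy (1), and apply (6). ∎

**Lemma 4.** *Let $d\ge2$ and $\delta\ge\epsilon$. Suppose that either*

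- *all games in the experiment are dominant-strategy, or*
- *$d\ge3$ and $(\delta^2/\epsilon)^d\le L^{-C}\epsilon$ for a large constant $C$.*

*Then there are equilibrium selections under $\mathcal F_0$ and under each $\mathcal F_\sigma$, $\sigma\in S$, for which the laws of the log satisfy*
$$\mathrm{KL}(P_\sigma\|P_0)=\tilde O\big(m(\delta^2/\epsilon)^d\big).$$

*Proof.* Fix a game. Under $\mathcal F_0$, select an exact BNE as the reference, using dominant actions in the first case. Against the reference, player $i$ with signal $\omega_i$ faces a menu of expected allocations and payments. Apply Theorem 5 to this menu and to $\xi_\sigma$, with $\epsilon'=2^{-N}\epsilon$ in place of $\epsilon$. Under $\mathcal F_\sigma$, let the player draw $\theta'$ given her type $\theta$, and then act as $\theta'$ does in the reference. Her regret against the reference is at most $\epsilon'$.

We must check that her regret stays below $\epsilon$ when the others also behave in this way. Given the signals, their imitated types are independent, with densities of the form $1+\zeta\le2$.

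In a dominant-strategy game, regret is the expectation of a nonnegative ex post loss relative to the dominant action. The new law of $(a_{-i},\omega_{-i})$ given $\omega_i$ is at most $2^{N-1}$ times the reference law. So regret is at most $2^{N-1}\epsilon'\le\epsilon$.

In a general game, the two laws are within $N\max\|\zeta\|_1$ in $L^1$, and utility differences are at most $6d$. So regret is at most $\epsilon'+6dN\max\|\zeta\|_1$. Since $\|\zeta\|_1=\tilde O((\delta^2/\epsilon)^d)$, this is at most $\epsilon$ in the second case.

By data processing and $\mathrm{KL}\le\chi^2$, one round has divergence at most $N\max\|\zeta\|_2^2=\tilde O((\delta^2/\epsilon)^d)$. This holds for every allowed game, so the chain rule gives the claim for adaptive experiments.

Finally, the selections can be made measurable. For fixed action sets and signal support, consider the tuples of action distributions that satisfy these equilibrium and divergence conditions. They form a nonempty compact set whose graph is closed as the game varies, so a Borel selection exists. ∎

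We now obtain each term of the rates. Below, $\delta$ is rounded down so that $1/\delta$ is an integer.

**The term $\epsilon$.** Compare the point masses at $0$ and at $\epsilon e_1$. In any game, exact equilibrium play for the first is an $\epsilon$-BNE for the second. The logs are then identically distributed. The means of the first coordinate, which is a function in every $\mathcal H^s$, differ by $\epsilon$.

**The sampling terms in Theorems 2 and 3.** Let all players use fixed dominant actions. The log is then a randomized function of $mN$ independent types. Distributions on $\{0,e_1\}$ with means $\frac12\pm cm^{-1/2}$ give the term $m^{-1/2}$. Also $\mathrm{KL}(\mathcal F_\sigma\|\mathcal F_0)\le1$, so Fano's inequality with $\delta=cm^{-1/d}$ gives the term $m^{-1/d}$.

**The mixed terms.** If any choice of $\delta$ below is smaller than $\epsilon$, the claimed bound already follows from the term $\epsilon$. We may therefore assume $\delta\ge\epsilon$.

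- *Theorem 2.* For $d=1$ the mixed term is dominated by the others. For $d\ge2$ take $\delta=L^{-C}\sqrt\epsilon\,m^{-1/(2d)}$, and fix any $\sigma\in S$ before the experiment is chosen. By Lemma 4, $\mathrm{KL}(P_\sigma\|P_0)$ is below a small constant. By (6), the error for $\phi_\sigma$ is $\gtrsim\delta^s$.
- *Theorem 3.* For $d\ge2$ take $\delta=L^{-C}(\epsilon m^{-1/d})^{1/3}$. The divergence in Lemma 4 is then a small multiple of $\delta^{-d}$. Fano's inequality and Lemma 3 give error $\gtrsim\delta$.
- *Theorem 4.* Take $\delta=L^{-C}\sqrt\epsilon\,(m+1/\epsilon)^{-1/(2d)}$. The second case of Lemma 4 applies, and the divergence is below a small constant. Conclude as for Theorem 2. ∎

### 8.4 Proofs of the Upper Bounds in Theorems 2–4

The *outcome* of a price list is either a miss, or a hit together with its center $y$. The *ideal* outcome is that of an exact optimizer.

**Lemma 5.** *Fix $\theta\in\Theta$, $\ell\ge3\epsilon$ and $w=J\ell\le1$. Let $z$ be uniform on $[-w,1]^d$, and let $q=(w/(1+w))^d$.*

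1. *The ideal outcome is a hit with probability $q$. Given a hit, $y$ is uniform on $\theta+[-\ell/2,\ell/2]^d$.*
2. *Under any response rule with regret at most $\epsilon$, a hit has probability at most $3^dq$ and satisfies $\|y-\theta\|\le\ell/2+3J\epsilon$. The outcome differs from the ideal one with probability $O(qJ\epsilon/\ell)$.*

*Part 2 remains true if the agent faces an offset within $\epsilon$ of $z$ in place of $z$.*

*Proof.* Up to a null set, the ideal outcome is a hit exactly when $z\in\theta-[0,w]^d$, and it names the cell containing $\theta$. This proves part 1.

Let $\eta=3J\epsilon$, so that $(J+2)\epsilon\le\eta\le w$. Comparing $a_c$ with $a_c\pm1$ gives
$$\theta_c\ge z_c+(a_c-1)\ell-\eta\ \text{ if }a_c\ge1,\qquad \theta_c\le z_c+a_c\ell+\eta\ \text{ if }a_c\le J.$$
These inequalities allow for the perturbed offset, and they bound $\|y-\theta\|$. They also show that a hit requires $\theta$ to be within $\eta$ of the window $z+[0,w]^d$. That event has probability at most $3^dq$.

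The outcome can differ from the ideal one only if, in addition, some $\theta_c$ is within $\eta$ of one of its $J+1$ prices. Both events occur with probability at most
$$\frac{d\cdot2\eta(J+1)(3w)^{d-1}}{(1+w)^d}\lesssim \frac{q\eta}\ell. \qquad ∎$$

**Bias.** Subtract a constant so that $\phi(0)=0$. Each $g_k$ is then $2$-Lipschitz, and $|g_k|\le2\ell_k^s$ on $[-1,2]^d$.

Let $Y$ be uniform on $[-\frac12,\frac12]^d$. Put $\phi_k(\theta)=\mathbb E\phi(\theta+\ell_kY)$ for $k\ge0$, and $\phi_{-1}=0$. Since $Y+e/2$ has the law of $2Y$,
$$\mathbb E\,g_k(\theta+\ell_kY)=\phi_k(\theta)-\phi_{k-1}(\theta).$$
Condition on the past log. By Lemma 5, the level-$k$ part of a round's score has mean
$$\int(\phi_k-\phi_{k-1})\,d\mathcal F+O\big(\ell_k^{s-1}J_k\epsilon\big)=\int(\phi_k-\phi_{k-1})\,d\mathcal F+O(\delta^s). \tag{7}$$
Also $|\phi_K-\phi|\lesssim\delta^s$ and $K\lesssim L$. So the conditional bias of each score is $O(L\delta^s)$, uniformly in $\phi$.

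**Variance.** The level-$k$ part of a score has conditional second moment $O(\ell_k^{2s}/(\pi_kq_k))$, where
$$\frac1{\pi_k}\lesssim L^3,\qquad \frac1{q_k}\lesssim1+\Big(\frac{\epsilon}{\delta^s\ell_k^{2-s}}\Big)^d. \tag{8}$$
Scores minus their conditional means are martingale differences, so their variances add.

**Theorem 2.** Take $\delta=\max\{(3\epsilon)^{1/s},\sqrt\epsilon\,m^{-1/(2d)}\}$. The expression $\ell^{2s}\big(\epsilon/(\delta^s\ell^{2-s})\big)^d$ is a constant times a power of $\ell$. On $[\delta,1]$ it is therefore largest at an endpoint. Hence
$$\ell_k^{2s}/q_k\lesssim1+\delta^{2s}(\epsilon/\delta^2)^d\le1+m\delta^{2s}.$$
The error is $\tilde O(\delta^s+m^{-1/2})$, as claimed. ∎

**Theorem 3.** Use $s=1$. Take $\delta=\max\{3\epsilon,\ m^{-1/d},\ (\epsilon m^{-1/d})^{1/3}\}$ if $d\ge2$, and $\delta=3\epsilon$ if $d=1$.

Place mass $1/(m\pi_kq_k)$ at the center $y$ of each scored level-$k$ hit, and subtract each round's conditional expectation. Call the resulting signed measure $\nu_k$. The stochastic error of $\hat T(\phi)$ is $\sum_k\int g_k\,d\nu_k$.

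The expected total variation of $\nu_k$ is $O(1)$. For a partition into $n$ cells, martingale orthogonality and Cauchy–Schwarz give
$$\mathbb E\sum_{\text{cells }Q}|\nu_k(Q)|\lesssim\sqrt{n/(m\pi_kq_k)}.$$
Approximate $g_k$ by step functions on the dyadic grids of sides $\ell_k,\dots,\ell_K$ in $[-1,2]^d$. The first approximation is $O(\ell_k)$ in size, the increment at side $\ell_i$ is $O(\ell_i)$, and the remainder is $O(\delta)$. Therefore
$$\mathbb E\sup_\phi\Big|\int g_k\,d\nu_k\Big|\lesssim\delta+\sum_{i=k}^K\frac{\ell_i^{1-d/2}}{\sqrt{m\pi_kq_k}}.$$

For $d\ge2$, (8) gives $mq_k\gtrsim m\min\{1,\delta^2/\epsilon\}^d\ge\delta^{-d}$, so the right side is $\tilde O(\delta)$. For $d=1$ we have $q_k\gtrsim\ell_k$, so it is $\tilde O(\delta+m^{-1/2})$. Adding the bias,
$$\mathbb E\sup_\phi\Big|\hat T(\phi)-\int\phi\,d\mathcal F\Big|=\tilde O(r),$$
where the supremum is over $\phi\in\mathcal H^1$ with $\phi(0)=0$. Let $\hat{\mathcal F}$ minimize this supremum over all distributions on $\Theta$. By the triangle inequality, $W_1(\hat{\mathcal F},\mathcal F)$ is at most twice its value at $\mathcal F$. ∎

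**Theorem 4.** Use $s=1$ and $\delta=\max\{3\epsilon,\sqrt\epsilon\,(m+1/\epsilon)^{-1/(2d)}\}$, so that $(\epsilon/\delta^2)^d\le m+1/\epsilon$. Call a level $k\le K$ *fine* if $m>1/\epsilon$ and $\ell_k\le\delta\sqrt m$. Call it *coarse* otherwise.

Spend $\lfloor m/2\rfloor$ rounds on Algorithm 1, scoring only the fine levels. For these levels (8) gives
$$\frac{\ell_k^2}{mq_k}\lesssim\frac{\ell_k^2}m+\frac{\delta^2(\epsilon/\delta^2)^d}m\lesssim\delta^2.$$
Their contribution is thus estimated within $\tilde O(\delta)$.

If there are coarse levels, it remains to estimate $\mu=\sum_{k\text{ coarse}}\int(\phi_k-\phi_{k-1})\,d\mathcal F$. Let $Z$ be the coarse part of one round's score. It is bounded in absolute value by $B=\max_{k\text{ coarse}}2\ell_k/(\pi_kq_k)$. For a coarse level, (8) gives
$$\epsilon\ell_k/q_k\lesssim\epsilon+\epsilon\delta\,(m+1/\epsilon)(\delta/\ell_k)^{d-1}\lesssim\delta.$$
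The last step holds because either $m\le1/\epsilon$, or $(\delta/\ell_k)^{d-1}\le1/m$ since $d\ge3$. Hence $\epsilon B=\tilde O(\delta)$.

Consider the following two-player game.

- Player 1 privately receives a price list drawn as in Algorithm 1, and her payoff comes from that list alone. To make the signal set finite, round the offset to a multiple of $\epsilon$ and replace all levels above $K$ by one fixed, unscored list.
- Player 2 has no signal and receives no goods. She may accept or decline a bet that pays $(\bar Z-c)/(2B)$. Here $c\in[-B,B]$, and $\bar Z$ is $Z$ averaged over the unrounded offset, given player 1's signal and action.

By Lemma 5 and (7), every $\epsilon$-BNE has $\mathbb E\bar Z=\mu+O(L\delta)$. Acceptance implies $\mathbb E\bar Z\ge c-2B\epsilon$, and refusal implies $\mathbb E\bar Z\le c+2B\epsilon$.

Run bisection on $c$ for $\lceil\log_2(1/\epsilon)\rceil$ rounds, starting from $[-B,B]$. Throughout, $\mu$ stays within $O(L\delta)+2B\epsilon$ of the current interval. The final interval has length at most $2B\epsilon$. So $\mu$ is estimated within $\tilde O(\delta)$. ∎

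### 8.5 Proofs of the Remaining Results

**Proof of Theorem 1.** Let $U_i(\theta)$, for $\theta\in\mathbb R^d$, be player $i$'s best expected utility against the given equilibrium. It is convex, with subgradients in $[0,1]^d$. For $h>0$ let
$$D_i(\theta)=U_i(\theta+he_1)+U_i(\theta-he_1)-2U_i(\theta)\ge0.$$
Along any line parallel to $e_1$, the slope of $U_i$ increases by at most $1$ in total. Hence $\int_\Theta D_i\le h^2$. As in Lemma 1(c), an action optimal at $\theta$ has regret at most $D_i(\theta)$ at $\theta+he_1$.

Take $h=\frac12\sqrt{\epsilon/N}$. Let $A$ be the set of types whose first coordinate is at most $1-h$ and for which $D_i\le\epsilon$ for all $i$. By Markov's inequality, $|A|\ge\frac34-h\ge\frac12$.

Move each type in $A$ by $he_1$, and let every agent act as her original type did. The distribution of actions is unchanged, and all regrets are at most $\epsilon$. The new density is at most $2$, and the mean rises by at least $h/2$. ∎

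*Remark.* Take $h=\sqrt\epsilon$ instead, and move every type whose first coordinate is at most $1-h$. The new distribution does not depend on the game. Applied to each signal, the same calculation shows that average regret is at most $\epsilon$ in every game. So under a bound on average regret alone, every experiment has error $\gtrsim\sqrt\epsilon$.

**Proof of Corollary 1.** By Theorem 3 and Markov's inequality, there is $\rho=\tilde O(r)$ such that $W_1(\hat{\mathcal F},\mathcal F)\le\rho$ with probability at least $3/4$.

On this event, any profile under one distribution can be carried to the other along an optimal coupling. This preserves the joint law of signals and actions. The regret of an action is $d$-Lipschitz in type, so average regrets change by at most $d\rho$. The value $\mathbb EV$ changes by at most $N\rho$. Report $I_{\epsilon+d\rho}(\hat{\mathcal F})$, widened by $N\rho$ on each side. Carrying profiles from $\mathcal F$ to $\hat{\mathcal F}$ proves property 1. Carrying them back proves property 2.

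Conversely, take $V=\phi(\theta_1)$, a function of player 1's type. Then $I_\alpha(\mathcal F)=\{\int\phi\,d\mathcal F\}$. Intervals with both properties therefore estimate all Lipschitz means within $2N\rho$, and so determine $\mathcal F$ within $4N\rho$ in $W_1$. Section 8.3 shows that this fails with probability at least $1/3$ in some instance, unless $r=\tilde O(\rho)$. ∎

**Proof of Theorem 6.** Score the log with $\delta=\sqrt\epsilon$ and $J_k=1/\ell_k$, so that $q_k=2^{-d}$. The score of one round is linear in $\phi$. It equals $\int\phi\,d\hat S$ for a signed measure $\hat S$ on $[-2,3]^d$ with total variation $O(L^3)$.

First let $\phi$ be convex and $O(1)$-Lipschitz, with $|\phi(0)|=O(1)$. We claim that the conditional bias of a score is $O(L\epsilon)$. Put
$$G_k(\theta)=\sum_{e\in\{\pm1\}^d}\big(\phi(\theta+4\ell_ke)-\phi(\theta)\big).$$
After subtracting a supporting affine function at $\theta$, the function $\phi$ lies between $0$ and $G_k(\theta)$ on the cube of radius $4\ell_k$ about $\theta$. By Lemma 5, every hit has $\|y-\theta\|\le\frac72\ell_k$. Hence $|g_k(y)|\le G_k(\theta)$ for $k\ge1$. Likewise $|\phi_K-\phi|\le G_K$.

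Next let $\chi\ge\mathbf 1_\Theta$ be a fixed, compactly supported Lipschitz function. Second differences of $\phi$ are nonnegative. Multiplying by $\chi$ and summing by parts gives
$$\int_\Theta\big[\phi(\theta+h)+\phi(\theta-h)-2\phi(\theta)\big]d\theta\le-\int_{\mathbb R^d}\big[\chi(\theta+h)-\chi(\theta)\big]\big[\phi(\theta+h)-\phi(\theta)\big]d\theta\lesssim\|h\|^2.$$
Since $\mathcal F$ has a bounded density, $\int G_k\,d\mathcal F\lesssim\ell_k^2$. By Lemma 5, each level $k\ge1$ contributes bias $O(\epsilon/\ell_k^2)\int G_k\,d\mathcal F=O(\epsilon)$. Level $0$ and the truncation at level $K$ each contribute $O(\epsilon)$. This proves the claim.

Now let $\Phi(\theta_1,\dots,\theta_n)$ be $W$ or one of the functions $W(0,\theta_{-i})$. It is convex and $O(1)$-Lipschitz in each argument. From a block of $n$ consecutive rounds form
$$\int\Phi\,d\hat S_1\cdots d\hat S_n,$$
which is $\tilde O(1)$ in size. Replace $\hat S_n,\dots,\hat S_1$ by $\mathcal F$, one at a time and in that order. Integration against $\mathcal F$ preserves convexity in the remaining arguments, and the remaining signed measures have total variation $\tilde O(1)$. By the claim, each replacement changes the expectation, given the earlier blocks, by $\tilde O(\epsilon)$.

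Averaging over $\lfloor m/n\rfloor$ blocks gives error $\tilde O(\epsilon+m^{-1/2})$. If $m<n$, a constant estimate suffices. VCG revenue is a fixed linear combination of these functions $\Phi$, so the same bound holds for it. ∎
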